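\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{mydef}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\CS}{\mathcal S}
\newcommand{\CQ}{\mathcal Q}
\newcommand{\CE}{\mathcal E}
\newcommand{\CL}{\mathcal L}
\newcommand{\CM}{\mathcal M}
\newcommand{\CN}{\mathcal N}
\newcommand{\CW}{\mathcal W}
\newcommand{\KL}{D_{KL}}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\clip}{clip}
\allowdisplaybreaks

\title{Exact Minimax Rates for Diffusion Models via Ratio Approximation
with Depth-Seven SignReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

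\begin{document}
\maketitle

\begin{abstract}
The optimal denoiser of a diffusion model is a ratio $f_1/f_2$ of kernel
integrals. Sun et al.\ approximate such ratios by SignReLU networks of depth
seven. For a denoising diffusion probabilistic model (DDPM) trained on $m$
samples in dimension $d$, they state a Kullback--Leibler (KL) bound of order at
best $m^{-(d+3)/(8d+18)}$. We determine the exact rates at the same depth.
Consider mixtures of $s$-H\"older functions of $r$ linear features, where $r=d$
or $2s>r$, and put $\kappa=s+(d-r)/2$. Networks with $N$ nonzero, polynomially
bounded parameters approximate ratios of such functions at the sharp rate
$(N\log N)^{-\kappa/d}$. For densities of this form that are bounded below on a
cube, a discrete-time DDPM trained by penalized noise prediction has KL risk
$O(m^{-2\kappa/(2\kappa+d)})$. This rate is minimax, has no logarithmic factor,
and is attained adaptively in $s$ and $r$. It equals $m^{-(d+3)/(2d+3)}$ on the
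kernel-induced class of Sun et al. On H\"older classes it equals
$m^{-2s/(2s+d)}$, which removes the logarithmic loss in earlier guarantees for
neural diffusion models.
\end{abstract}

\section{Introduction}
Generative models are built from conditional laws, and Bayes' rule turns a
conditional mean into a quotient of two integrals. In a DDPM \cite{ho}, the best
predictor of the injected noise is such a quotient $f_1/f_2$, in which both
integrals smooth the data density. The accuracy of the model thus depends on how
economically a network can represent a ratio at each noise level.

Sun et al.\ \cite{sun} study this question for the SignReLU activation
\cite{li},
\[
 \sigma(u)=u\quad(u>0),\qquad \sigma(u)=\frac{u}{1-u}\quad(u\le0).
\]
We keep their activation and their depth. A network of depth seven is a map
\[
 \phi=\mathcal A_7\circ\sigma\circ\mathcal A_6\circ\cdots\circ\sigma\circ\mathcal A_0
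\]
with affine maps $\mathcal A_i$. We write $\NN(N,\CM)$ for the networks of depth
seven that have width at most $N$ and at most $N$ nonzero weights and biases,
each of absolute value at most $\CM$.

\paragraph{Related work and background}
For kernel-induced $f_1$ and $f_2$, Theorem~1 of \cite{sun} gives the rate
$n^{-1/2-3/(2d)}$ at width $O(n)$, building on the shallow-network theory of
Siegel and Xu \cite{sx}. Theorem~4 of \cite{sun} states the KL bound
$Tn^{-1-3/d}$ for $T$ diffusion steps and $m\asymp T^6n^{8+18/d}\log^6n$
samples. This is at best $m^{-(d+3)/(8d+18)}$.

For densities of smoothness $s$ on a cube, neural diffusion models are known to
reach the total variation rate $m^{-s/(2s+d)}$ up to powers of $\log m$. This
line of work starts with Oko, Akiyama and Suzuki \cite{oko} and includes
\cite{tang,fan,gao}. Two results avoid the logarithms by using estimators other
than networks. Dou et al.\ \cite{dou} obtain the exact total variation rate with
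kernel score estimators. Miyatake \cite{miy} obtains the exact KL rate on the
torus with trigonometric polynomials. Exponents that stay bounded away from zero
as $d$ grows appear in \cite{cole,fan,liu}. The closest is that of Liu, Yang and
Zhu \cite{liu}, who reach $m^{-(d+3)/(4d+6)}$ in total variation, up to
logarithms, for densities on $\R^d$ with more than $d/2$ weak derivatives.

For H\"older functions and ReLU networks, a logarithmic gain in approximation is
known from Shen, Yang and Zhang \cite{syz} and Nagler \cite{nag}. Ou and
B\"olcskei \cite{ou} removed the logarithms from Lipschitz regression by matching
the approximation power of very deep networks to their entropy. We follow the
same principle.

\paragraph{Our approach and scope}
Logarithms usually enter in three places. First, a parameter costs about
$\log m$ in entropy. We make each parameter carry $\log m$ useful bits, by a
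block dictionary in the manner of Lupanov \cite{lup}. Second, arithmetic usually
requires growing depth. We perform a stable division in one SignReLU layer.
Third, errors add up over about $\log m$ noise scales. We show that the network
error decays geometrically on both sides of one critical scale, as it does for
the kernel estimators of \cite{dou}. Network sizes that vary with the noise
level already appear in \cite{oko}.

We also use Maurey's sampling argument \cite{barron} in multilevel form
\cite{hei}, multiscale quantization \cite{bs}, penalized model selection
\cite{bbm}, and the information-theoretic treatment of time discretization due
to Reeves and Pfister \cite{rp}. The results concern global minimizers in fixed
dimension, and the parameters may grow polynomially.

\paragraph{Our contributions}
\begin{itemize}
\item \emph{Ratio approximation.} We find the sharp rate in the number of
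parameters on a scale of classes that contains both the class of \cite{sun} and
the H\"older classes. On the former, we also improve the rate in the width from
$\CW^{-1/2-3/(2d)}$ to $\CW^{-1/2-7/(2d)}$ (Theorem~\ref{thm:ratio}).
\item \emph{Exact KL risk.} We prove matching upper and lower bounds for the
DDPM on the same scale (Theorem~\ref{thm:main}). To our knowledge, this is the
first minimax guarantee without logarithmic loss for a diffusion model trained
over neural networks, even for H\"older densities. On the kernel-induced class
the exponent exceeds $1/2$ in every dimension, although the density need have
only two weak derivatives.
\end{itemize}

\section{Analysis of ratio-type functions}\label{sec:ratio}
Let $\Omega=[-1,1]^d$. For $s=k+a$ with $k\in\mathbb N_0$ and $0<a\le1$, the
space $C^s$ consists of the functions with bounded derivatives up to order $k$
whose derivatives of order $k$ are $a$-H\"older.

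\begin{mydef}
For $1\le r\le d$, the class $\CS^s_r(H)$ consists of the functions
\[
 f(x)=\int\psi_\omega(U_\omega x)\,\mu(d\omega),\qquad x\in\R^d,
\]
where $\mu$ is a probability measure, $U_\omega\in\R^{r\times d}$ has operator
norm at most $1$, $\|\psi_\omega\|_{C^s(\R^r)}\le H$, and the dependence on
$\omega$ is measurable. The pair $(s,r)$ is \emph{admissible} if $r=d$ or
$2s>r$. We put
\[
 \kappa=s+\frac{d-r}{2}.
\]
\end{mydef}

By Gram--Schmidt, we may take the rows of $U_\omega$ orthonormal at the cost of
a constant factor in $H$. The case $r=d$ gives H\"older balls. The class $\CS$
of \cite{sun} consists of the functions
$\int_\Omega\sum_j\phi_j(x^TA_jy)g(y)\,dy$, with a finite sum, $g\in L^1$ and
$\phi_j''$ bounded. After the $\phi_j$ are cut off and rescaled, each such
function agrees on $\Omega$ with a member of some $\CS^2_1(H)$. In that case
$\kappa=(d+3)/2$.

Throughout, $(s,r)$ is admissible. Constants $c,C$, and those implicit in
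$\lesssim$ and $O(\cdot)$, may depend on $d,s,r,p,H$ and on the tuning constants
$A_0,A,\lambda$ below. The quantities $m,N,\CW,K$ in our rate statements are
assumed to exceed such a constant.

\begin{theorem}\label{thm:ratio}
Let $2\le p<\infty$ and $H\ge1$, and let $A$ be a sufficiently large constant.
Suppose that $f_1,f_2\in\CS^s_r(H)$ and $f_2\ge1/H$ on $\Omega$.
\begin{enumerate}
\item[(i)] Some $\phi\in\NN(N,N^A)$ satisfies
$\|f_1/f_2-\phi\|_{L^p(\Omega)}\lesssim(N\log N)^{-\kappa/d}$.
\item[(ii)] Some network $\phi$ of depth seven and width at most $\CW$, with
parameters bounded by $\CW^A$, satisfies
$\|f_1/f_2-\phi\|_{L^p(\Omega)}\lesssim\CW^{-(\kappa+s)/d}$.
\item[(iii)] The rate in (i) is sharp: for $f_2=1$ and some
$f_1\in\CS^s_r(H)$, every $\phi\in\NN(N,N^A)$ has error
$\gtrsim(N\log N)^{-\kappa/d}$.
\end{enumerate}
\end{theorem}

The proof passes through piecewise polynomials with small integer coefficients.
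Fix a sufficiently large degree $\ell$ and constant $C_0$. Let $D_0=[-2,2]^d$
and $Q_k=[-3\sqrt d,3\sqrt d)^k$.

\begin{mydef}
Let $U\in\R^{k\times d}$ have orthonormal rows and let $j\ge0$. For $x\in D_0$
put $u=2^j(Ux+3\sqrt d\,\mathbf 1)/(6\sqrt d)\in[0,2^j)^k$. A \emph{table} of
size $b=2^{jk}$ and step $\varrho>0$ is a function
\[
 P(x)=\varrho\sum_{|a|\le\ell}c_{\lfloor u\rfloor,a}\,(u-\lfloor u\rfloor)^a,
 \qquad c_{\iota,a}\in\mathbb Z,\qquad\sum_{\iota,a}|c_{\iota,a}|\le C_0b .
\]
\end{mydef}

\begin{prop}[Approximation by tables]\label{prop:table}
Let $f\in\CS^s_r(B)$ and $2\le p<\infty$. Let $J\ge1$ and
$1\le n\le2^{J(d-r)}$ be integers. There are $G\lesssim nJ$ tables $P_i$, of
sizes $b_i$ and steps $\lesssim B2^J$, such that
\[
 \Big\|f-\sum_iP_i\Big\|_{L^p(D_0)}\lesssim\frac{B\,2^{-Js}}{\sqrt n},\qquad
 \sum_i\frac{b_i}{\log(2b_i)}\lesssim\frac{2^{Jd}}J,\qquad
 \sum_i\sqrt{b_i}\lesssim2^{Jd/2}+n2^{Jr/2}.
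\]
The constants do not depend on $B$. For $n=2^{J(d-r)}$ the error is
$O(B2^{-J\kappa})$.
\end{prop}

\begin{lemma}[Tables in six layers]\label{lem:six}
Let $D\subset[-K,K]^d$ be a cube and $F=\sum_{i=1}^G\chi_iP_i$. Each $P_i$ is a
table of size $b_i$ or a constant (then $b_i=1$), and $D\subset D_0$ unless all
are constants. Each $\chi_i$ is the indicator of an axis-parallel box in $D$
times a product of at most $d\ell$ affine functions. Suppose that $G$, the
sizes, the steps, the constants and the affine coefficients are bounded by $K$.
Then there is a network $\tilde F$ with six hidden layers and parameters bounded
by $K^{C(d,p,\ell)}$ such that $\|F-\tilde F\|_{L^p(D)}\le1/K$. It can be chosen
to have either
\begin{enumerate}
\item[(a)] $O(\sum_ib_i/\log(2b_i))$ neurons and nonzero parameters, with
$O(G)$ neurons in layer six; or
\item[(b)] width $O(\sum_i\sqrt{b_i})$.
\end{enumerate}
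\end{lemma}

The division gate of \cite{li}, which is used in \cite{sun}, is exact on a
rectangle and takes six layers. The following gate is approximate. It takes one
layer and tolerates arbitrary errors in its inputs.

\begin{lemma}[Division in one layer]\label{lem:div}
There is a network $\Div$ with one hidden layer, $O(\log K)$ neurons and
parameters bounded by $K^4$ such that
\[
 \Big|\Div(\tilde u,\tilde v)-\frac uv\Big|
 \lesssim|\tilde u-u|+|u|\,|\tilde v-v|+\frac1K
\]
for all $|u|\le K$, all $v\in[1/H,H]$ and all real $\tilde u,\tilde v$.
\end{lemma}

\noindent\textbf{Sketch proof of Theorem~\ref{thm:ratio}.}
Replace $f_1$ and $f_2$ by sums of tables, compute both sums in six layers, and
divide in the seventh. Part (iii) compares a packing of $\CS^s_r(H)$ with the
entropy of the networks. Complete proofs are in Appendices~\ref{app:ratio}
and~\ref{app:lower}.

\section{Error analysis of the diffusion model}
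\subsection{Problem Formulation}
\begin{assumption}\label{ass}
The density $q_0$ vanishes outside $\Omega$. On $\Omega$ it is at least $1/H$
and agrees with some $\bar q\in\CS^s_r(H)$.
\end{assumption}
We denote this set of densities by $\CQ^s_r(H)$ and take $H\ge2^{d+1}$. No
additional smoothness is required near $\partial\Omega$.

\paragraph{The Forward Process.}
Let $Z_0=X\sim q_0$ and $Z_t=\sqrt{1-\beta_t}\,Z_{t-1}+\sqrt{\beta_t}\,W_t$ for
$1\le t\le T$, with independent standard Gaussian vectors $W_t$. Put
$\alpha_t=\prod_{i\le t}(1-\beta_i)$ and $\tau_t^2=(1-\alpha_t)/\alpha_t$. We
work with
\[
 Y_t=Z_t/\sqrt{\alpha_t}=X+\tau_t\epsilon_t,\qquad\epsilon_t\sim\CN(0,I_d).
\]
Fix $A_0\ge1/\min(s,1)$ and $T\ge\log m$. The schedule is determined by
\[
 \tau_1=m^{-A_0},\qquad\tau_T=m,\qquad\tau_t^2=(1+\eta)\tau_{t-1}^2 ,
\]
so that $\eta\lesssim(\log m)/T\le1$.

Let $\nu_y$ be the law $\CN(y,\tau_t^2I_d)$ conditioned on $\Omega$. By Bayes'
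rule, $f_t^*(y)=\E[\epsilon_t\mid Y_t=y]$ equals $f_1(y)/f_2(y)$, where
\begin{equation}\label{eq:ratio}
 f_1(y)=\int\frac{y-x}{\tau_t}\,\bar q(x)\,\nu_y(dx),\qquad
 f_2(y)=\int\bar q(x)\,\nu_y(dx)\in[1/H,H].
\end{equation}
With this normalization the denominator is bounded below on all of $\R^d$.

\paragraph{The Backward Process.}
Let $\pi(y)$ be the point of $\Omega$ nearest to $y$, and let
$e_t(y)=(y-\pi(y))/\tau_t$. A network $\phi:\R^d\to\R^d$ defines the noise
predictor
\[
 [\phi]_t=e_t+\clip(\phi-e_t),
\]
where $\clip$ truncates each coordinate to $[-H^2,H^2]$. On $\Omega$ this is
ordinary output clipping.

We observe $m$ independent samples from $q_0$ and run one forward trajectory
from each. This yields pairs $(y_{t,i},\epsilon_{t,i})$. For $2\le t\le T$, let
$(\hat N_t,\hat\phi_t)$ be a measurable minimizer of
\begin{equation}\label{eq:erm}
 \frac1m\sum_{i=1}^m\big|\epsilon_{t,i}-[\phi]_t(y_{t,i})\big|^2
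 +\lambda\frac{N\log m}m,\qquad1\le N\le m,\quad\phi\in\NN(N,m^A),
\end{equation}
and put $\hat\epsilon_t=[\hat\phi_t]_t$. The first term is the usual
noise-prediction loss \cite{ho}. It is the loss used in the experiments of
\cite{sun}, whose theory is stated for regression of $Z_{t-1}$ on $Z_t$.

The sampler starts from $\hat Y_T\sim\CN(0,(1+\tau_T^2)I_d)$, which corresponds
to a standard Gaussian $\hat Z_T$. With independent standard Gaussian vectors
$\xi_t$, it sets
\[
 \hat Y_{t-1}=\hat Y_t-\frac{\eta\tau_t}{1+\eta}\hat\epsilon_t(\hat Y_t)
 +\sqrt{\frac\eta{1+\eta}}\,\tau_{t-1}\xi_t\quad(t=T,\dots,2),\qquad
 \hat X=\hat Y_1+\tau_1\xi_1 .
\]
The steps $t\ge2$ are the DDPM updates with the posterior variance, written in
the variable $Y$. Let $\hat p_0$ be the density of $\hat X$ given the training
data.

\paragraph{Excess KL Risk.}
Write $\|g\|_t^2=\E|g(Y_t)|^2$. The following bound, proved in
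Appendix~\ref{app:kl}, reduces the problem to noise prediction.

\begin{prop}\label{prop:kl}
Under Assumption~\ref{ass},
\[
 \KL(q_0\|\hat p_0)\le\frac\eta2\sum_{t=2}^T\|\hat\epsilon_t-f_t^*\|_t^2
 +C\Big(\frac{\log^2m}T+\frac1m\Big).
\]
\end{prop}

\subsection{Approximation Error}
The best compromise between accuracy and size at step $t$ is
\[
 \CE_t=\min_{1\le N\le m}\ \min_{\phi\in\NN(N,m^A)}
 \Big\{\|[\phi]_t-f_t^*\|_t^2+\lambda\frac{N\log m}m\Big\}.
\]
Define the critical noise scale $h=m^{-1/(2\kappa+d)}$, so that
$h^{2\kappa}=h^{-d}/m$.

\begin{theorem}\label{thm:approx}
Under Assumption~\ref{ass}, if $A$ is sufficiently large, there is $c>0$ such
that for every $t$
\[
 \CE_t\lesssim h^{2\kappa}\Big(\min\Big\{\frac{\tau_t}h,\frac h{\tau_t}\Big\}^c+m^{-c}\Big).
\]
The required size of $A$ depends only on $d$, $A_0$ and an upper bound for $s$.
\end{theorem}

\noindent\textbf{Sketch proof of Theorem~\ref{thm:approx}.}
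Away from $\partial\Omega$, the functions in \eqref{eq:ratio} are essentially
Gaussian averages of $\bar q$, so they stay in our scale of classes. For
$\tau_t>h$ they are smoother than $\bar q$, and for $\tau_t<h$ the numerator is
small. In both cases a smaller network suffices. When $\tau_t$ is small, the
layer near $\partial\Omega$ has small volume and can be approximated coarsely.
The complete proof is in Appendix~\ref{app:approx}.

\subsection{Estimation Error}
\begin{theorem}\label{thm:est}
Under Assumption~\ref{ass}, if $\lambda\ge\lambda_*(d,H,A)$, then for every
$\delta\in(0,1)$, with probability at least $1-\delta$,
\[
 \eta\sum_{t=2}^T\|\hat\epsilon_t-f_t^*\|_t^2
 \le4\eta\sum_{t=2}^T\CE_t+C\,\frac{\log m\,\log(2/\delta)}m .
\]
\end{theorem}

\noindent\textbf{Sketch proof of Theorem~\ref{thm:est}.}
After $e_t$ is subtracted, the predictors are bounded and the response has a
conditional exponential moment, both uniformly in $t$. This gives an oracle
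inequality with an exponentially integrable remainder at each step. Jensen's
inequality combines the steps without a union bound. The complete proof is in
Appendix~\ref{app:est}.

\subsection{Excess KL Risk}
\begin{theorem}[Main theorem]\label{thm:main}
Let $(s,r)$ be admissible and $\kappa=s+(d-r)/2$. Choose $A$ and $\lambda$ as in
Theorems~\ref{thm:approx} and~\ref{thm:est}. For every $q_0\in\CQ^s_r(H)$,
$T\ge\log m$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
 \KL(q_0\|\hat p_0)\lesssim m^{-\frac{2\kappa}{2\kappa+d}}
 +\frac{\log^2m}T+\frac{\log m\,\log(2/\delta)}m .
\]
Moreover, for every $T\ge m^{2\kappa/(2\kappa+d)}\log^2m$,
\[
 \sup_{q_0\in\CQ^s_r(H)}\E\,\KL(q_0\|\hat p_0)\ \asymp\
 \inf_{\tilde p}\sup_{q_0\in\CQ^s_r(H)}\E\,\KL(q_0\|\tilde p)\ \asymp\
 m^{-\frac{2\kappa}{2\kappa+d}},
\]
where the infimum is over all density estimators based on $m$ samples.
\end{theorem}

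\begin{proof}
The noise levels form a geometric sequence, $\eta\lesssim1$ and
$\eta T\lesssim\log m$. Hence Theorem~\ref{thm:approx} gives
\[
 \eta\sum_t\CE_t\lesssim h^{2\kappa}
 \Big(\frac{2\eta}{1-(1+\eta)^{-c/2}}+m^{-c}\log m\Big)\lesssim h^{2\kappa}.
\]
Proposition~\ref{prop:kl} and Theorem~\ref{thm:est} now give the first claim.
Integrating over $\delta$ bounds the expectation. The minimax lower bound is
proved in Appendix~\ref{app:lower}.
\end{proof}

\begin{corollary}\label{cor}
Fix $H$ and $0<s_0<s_1$. One choice of $A_0,A,\lambda$, with $T=m$, attains the
minimax KL rate on $\CQ^s_r(H)$ for all admissible pairs with
$s\in[s_0,s_1]$. The rate is $m^{-(d+3)/(2d+3)}$ for $(s,r)=(2,1)$ and
$m^{-2s/(2s+d)}$ for $r=d$. The expected total variation error is
$O(m^{-\kappa/(2\kappa+d)})$.
\end{corollary}

\begin{proof}
Take $A_0=1/\min(s_0,1)$. The conditions on $A$ and $\lambda$ then involve only
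$d,H,s_0,s_1$. The last claim is Pinsker's inequality.
\end{proof}

\noindent\textbf{Remarks.}
Theorem~4 of \cite{sun} is stated for all continuous densities on $\Omega$ that
are bounded above and below. It cannot hold uniformly in that generality. For
$r=d$ and $s\le d/14$ the minimax exponent $2s/(2s+d)$ is at most $1/8$, whereas
$(d+3)/(8d+18)>1/8$. A quantitative condition such as Assumption~\ref{ass} is
therefore needed. Theorem~\ref{thm:main} gives the optimal rate under each kind
of regularity considered in \cite{sun}, namely $C^k$ smoothness with $k\ge1$ and
kernel structure. For the latter, optimality refers to the ball $\CS^2_1(H)$,
which does not limit the number of terms in the kernel. The functions in our
lower bound for this ball belong to $\CS$ itself.

\section{Conclusion}
SignReLU networks of depth seven approximate kernel-induced and H\"older ratios
as well as their entropy permits. A DDPM built from them attains the minimax KL
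rate up to a constant, with time discretization and boundary effects included.
We have not optimized the number of steps, the exponent $A$ or the dependence of
the constants on $d$. We also leave open the sharp rate in terms of width alone,
and whether an efficient training algorithm attains the same risk.

\appendix
\section{Analysis of ratio-type functions}\label{app:ratio}
We use repeatedly that $\sigma$ is increasing and $1$-Lipschitz, and that
$\sigma(u)=-1+1/(1-u)$ for $u\le0$.

\subsection{Proof of Proposition~\ref{prop:table}}
\paragraph{Quantization.}
Let $\Pi_j$ be the orthogonal projection onto the functions that are polynomials
of degree at most $\ell$ on each of the $2^{jk}$ dyadic cells of $Q_k$. For
$\ell\ge s$, Taylor's theorem gives
$\|g-\Pi_jg\|_\infty\lesssim2^{-js}\|g\|_{C^s}$.

Let $\|\cdot\|$ be the norm of $L^p(Q_k)$ or $L^\infty(Q_k)$. Suppose that, for
$j$ up to some level, positive numbers $\varrho_j$ satisfy
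\begin{equation}\label{eq:quant}
 \varrho_{j-1}\lesssim\varrho_j,\qquad\|g\|\lesssim\varrho_0,\qquad
 \|g-\Pi_jg\|\lesssim\varrho_j .
\end{equation}
Define $P_j$ recursively by rounding the coefficients of
$\Pi_jg-\sum_{i<j}P_i$, in the local monomial bases of level $j$, to multiples
of $\varrho_j$. Then
\begin{equation}\label{eq:quant2}
 \Big\|g-\sum_{i\le j}P_i\Big\|\lesssim\varrho_j,\qquad\|P_j\|\lesssim\varrho_j .
\end{equation}
By equivalence of norms on polynomials, the integer coefficients of $P_j$
satisfy $\varrho_j2^{-jk}\sum|c_{\iota,a}|\lesssim\|P_j\|_{L^1}\lesssim\varrho_j$.
So $P_j(U\cdot)$ is a table whenever $U$ has orthonormal rows.

\paragraph{Sampling.}
By scaling, assume that $B=1$ and that each $U_\omega$ has orthonormal rows. Put
$\Psi_\omega=\psi_\omega(U_\omega\cdot)$. Quantize $\psi_\omega$ in the uniform
norm with $\varrho_j=2^{-js}$. This gives tables $P_{\omega,j}$ of size $2^{jr}$
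and remainders $R_{\omega,j}=\Psi_\omega-\sum_{i\le j}P_{\omega,i}$. Both are
$O(2^{-js})$ on $D_0$.

Write $E$ for integration in $\omega$, and $E_n$ for the average over $n$
independent draws from $\mu$. Hoeffding's inequality at each point and Fubini's
theorem give, on a fixed cube,
\begin{equation}\label{eq:mc}
 \E\|(E_n-E)\zeta\|_{L^p}\lesssim n^{-1/2}\sup_\omega\|\zeta_\omega\|_\infty .
\end{equation}
Let $\varepsilon=n^{-1/2}2^{-Js}$ and $J'=J+\lfloor\log_2n/(2s)\rfloor$. On
$D_0$ we have the identity
\begin{equation}\label{eq:split}
 f=(E-E_n)\Psi+\sum_{j\le J}E_nP_j+\sum_{J<j\le J'}EP_j+(E_n-E)R_J+ER_{J'} .
\end{equation}
The last two terms have expected norm $O(\varepsilon)$, and we discard them. The
second term is a sum of $n$ tables at each level $j\le J$.

The third term is empty if $r=d$, because then $n=1$. Otherwise
$\vartheta=s+r/2$ lies in $(r,2s)$. Replace $EP_j$ by $E_{n_j}P_j$, where
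$n_j=\lceil n2^{-\vartheta(j-J)}\rceil$. Since $j\le J'$, we have
$n_j\le2n2^{-\vartheta(j-J)}$. By \eqref{eq:mc}, the expected total error of
this replacement is
$\lesssim\varepsilon\sum_{j>J}2^{-(s-\vartheta/2)(j-J)}\lesssim\varepsilon$.

For the first term $g=(E-E_n)\Psi$, put $\varrho_j=\varepsilon2^{(J-j)(s+1)}$.
Apply \eqref{eq:mc} on $Q_d$ to $\Psi_\omega$ and to
$\Psi_\omega-\Pi_j\Psi_\omega$. This gives
\[
 \E\Big[\frac{\|g\|_{L^p}}{\varrho_0}
 +\sum_{j\le J}\frac{\|g-\Pi_jg\|_{L^p}}{\varrho_j}\Big]
 \lesssim\sum_{j\le J}2^{j-J}\lesssim1 .
\]
Fix a realization for which this bracket is $O(1)$ and the preceding errors are
$O(\varepsilon)$. Then \eqref{eq:quant} holds up to level $J$. By
\eqref{eq:quant2}, $g$ is within $O(\varepsilon)$ of a sum of tables of sizes
$2^{jd}$, one for each $j\le J$, with steps at most $2^J$.

We have used $O(nJ)$ tables. Since $\vartheta>r$ whenever the third term is
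present,
\[
 \sum_i\frac{b_i}{\log(2b_i)}\lesssim
 \sum_{j\le J}\frac{2^{jd}+n2^{jr}}{j+1}+\sum_{J<j\le J'}\frac{n_j2^{jr}}J
 \lesssim\frac{2^{Jd}+n2^{Jr}}J\lesssim\frac{2^{Jd}}J .
\]
The same geometric sums bound $\sum_i\sqrt{b_i}$. \qed

\subsection{Proof of Lemma~\ref{lem:six}}
We compute the terms in parallel, so consider one table of size $b=2^{jk}$. A
constant needs only the box tests and the product described below.

\paragraph{A dictionary.}
Order the cells by the address $\sum_i2^{j(i-1)}\lfloor u_i\rfloor$. Give cell
$\iota$ the weight $\sum_a(1+|c_{\iota,a}|)$, so that the total weight is $O(b)$.
Put $L=\frac14\log_2(2b)$. Cut the list greedily into runs. A run is either a
longest string of total weight at most $L$, or a single cell of weight more than
$L$. Two consecutive runs weigh more than $L$, so there are $O(b/L)$ runs.

Since $\sum_{c\in\mathbb Z}4^{-1-|c|}<1/2$, the sum of $4^{-\text{weight}}$ over
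all nonempty finite integer sequences is at most $1$. Hence the runs of weight
at most $L$ have at most $4^L=\sqrt{2b}$ distinct coefficient sequences. Form a
dictionary by concatenating one copy of each distinct run. It has
$O(L\sqrt b+b/L)=O(b/L)$ cells. On each run, one integer shift converts
addresses into dictionary positions.

\paragraph{The layers.}
First allow exact threshold tests and products. Quantities needed later,
including $x$, are carried forward.
\begin{enumerate}
\item Test $u_i\ge v$ for $2\le i\le k$ and integers $1\le v<2^j$. There are
$O(\sqrt b)$ tests, and none if $k=1$.
\item Form $z=u_1+\sum_{i\ge2}2^{j(i-1)}\lfloor u_i\rfloor$, and form
$u_i-\lfloor u_i\rfloor$ for $i\ge2$. The address of the current cell is
$\lfloor z\rfloor$.
\item Test $z\ge v$ for the first address $v$ of each run.
\item Form $z'$ by adding to $z$ the shift of the current run. The shift is an
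affine function of the preceding tests.
\item Test $z'\ge v$ for each dictionary position $v$, and test the $2d$
inequalities that define the box.
\item The coefficients $c_{\lfloor u\rfloor,a}$ and the number
$u_1-\lfloor u_1\rfloor=z'-\lfloor z'\rfloor$ are now affine in layer five. Form
the $O(1)$ products, each with $O(1)$ factors, whose sum is $\chi P$.
\end{enumerate}
Odd layers have $O(b/L)$ units with $O(1)$ inputs each. Even layers have $O(1)$
units with $O(b/L)$ inputs each. This gives the count in (a).

For (b), use runs of $\lceil\sqrt b\rceil$ cells and shift each run to start at
position $0$. Carry the tests of layer three forward. In layer six use separate
products for each run, with the indicator of that run as an additional factor.
Every layer then has $O(\sqrt b)$ units.

\paragraph{Passing to SignReLU.}
Replace a test $\mathbf 1[v\ge0]$ by $\sigma(\Gamma v+1)-\sigma(\Gamma v)$. This
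function takes values in $[0,1]$, equals $1$ for $v\ge0$, and is at most
$(\Gamma v)^{-2}$ for $v\le-1/\Gamma$. All carried quantities and all factors
are therefore bounded on $D$ by some $K^C$ that does not depend on $\Gamma$.
They are carried exactly by $v=\sigma(v+K^C)-K^C$.

Remove from $D$ the points at which some $u_i$ of some table is within
$\Gamma^{-1/2}$ of an integer, and the points within $\Gamma^{-1/2}$ of a
hyperplane bounding a box. The removed set has measure at most
$K^C\Gamma^{-1/2}$. Elsewhere every exact test has an argument of modulus at
least $\Gamma^{-1/2}$, because $z-u_1$ and $z'-u_1$ are integers. If $\Gamma$ is
a sufficiently large power of $K$, induction over the layers bounds all errors
there by $K^C/\Gamma$. The total $L^p(D)$ error is thus at most
$K^C\Gamma^{-1/(2p)}$, which is at most $1/(2K)$ for a suitable power $\Gamma$.

Products are computed by the classical finite-difference device \cite{pin}. We
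have $\sigma^{(n)}(-1)=n!/2^{n+1}\ne0$. For $|v_i|\le K^C$ and $\rho$ a small
enough power of $1/K$,
\[
 \frac1{\rho^n\sigma^{(n)}(-1)}\sum_{I\subset\{1,\dots,n\}}(-1)^{n-|I|}
 \sigma\Big(-1+\rho\sum_{i\in I}v_i\Big)=v_1\cdots v_n+O(\rho K^{C(n+1)}).
\]
We choose this power so that the additional $L^p(D)$ error is at most $1/(2K)$.
Each unit has become $O(1)$ neurons in the same layer, and all exponents depend
only on $d,p,\ell$. \qed

\subsection{Proof of Lemma~\ref{lem:div}}
Put $c=1/(4H)$. For $\tilde v\in[2c,2H]$,
\[
 \frac1{\tilde v}=\int_0^1\frac{dz}{((1-z)\tilde v+z)^2}.
\]
The integrand is analytic and bounded on a complex neighborhood of $[0,1]$,
uniformly in $\tilde v$. Gauss quadrature converges geometrically for such
integrands \cite[Ch.~19]{tre}. So $O(\log K)$ nodes $z_i\in[0,1]$, with positive
weights $a_i$ of sum $1$, give error at most $K^{-2}$. With
$w_i=(1-z_i)\tilde v+z_i$ and $\rho=cK^{-3}$, define
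\[
 \Div(\tilde u,\tilde v)=\sum_i\frac{a_i}{c\rho}
 \Big[\sigma\Big(1-\frac{w_i-\rho\tilde u}c\Big)-\sigma\Big(1-\frac{w_i}c\Big)\Big].
\]
The Lipschitz property gives $|\Div(\tilde u,\tilde v)|\le|\tilde u|/c^2$ for all
real inputs.

If $|\tilde v-v|\le2c$ and $|\tilde u|\le2K$, then $\tilde v\in[2c,2H]$ and all
arguments of $\sigma$ are nonpositive. Therefore
\[
 \Div(\tilde u,\tilde v)=\sum_i\frac{a_i\tilde u}{w_i(w_i-\rho\tilde u)}
 =\frac{\tilde u}{\tilde v}+O(1/K),
\]
and the claim follows. Otherwise
$|u|\lesssim|\tilde u-u|+|u||\tilde v-v|$, and the claim follows from
$|\Div(\tilde u,\tilde v)-u/v|\lesssim|\tilde u-u|+|u|$. \qed

\subsection{Proof of Theorem~\ref{thm:ratio}(i) and (ii)}
Apply Proposition~\ref{prop:table} to $f_1$ and $f_2$. Then apply
Lemmas~\ref{lem:six} and~\ref{lem:div} with $D=\Omega$ and $K=2^{CJ}$ for a large
$C$. The resulting network has depth seven, parameters $2^{O(J)}$ and error
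$O(n^{-1/2}2^{-Js})$.

For (i), take $n=2^{J(d-r)}$ and use Lemma~\ref{lem:six}(a). The division layer
adds
\begin{equation}\label{eq:divcost}
 O(G\log K)=O(2^{J(d-r)}J^2)=O(2^{Jd}/J)
\end{equation}
parameters. So the size is $O(2^{Jd}/J)$ and the error is $O(2^{-J\kappa})$.
Choose $2^{Jd}\asymp N\log N$ with a small enough constant.

For (ii), take $n=\lceil2^{J(d-r)/2}\rceil$ and use Lemma~\ref{lem:six}(b). The
width is $O(2^{Jd/2})$ and the error is $O(2^{-J(\kappa+s)/2})$. Choose
$2^{Jd/2}\asymp\CW$ with a small enough constant. \qed

\section{Approximation error}
When $t$ is fixed we omit it from $Y$, $\epsilon$, $\tau$, $e$ and $f^*$.

\subsection{The posterior law}
\begin{lemma}\label{lem:post}
For all $y$ and $\tau$, each coordinate of $v=(x-\pi(y))/\tau$ has, under
$\nu_y$, a modulus that is stochastically dominated by $|\CN(0,1)|$. Moreover,
$V=\epsilon-e(Y)$ satisfies
\[
 |V|\le|\epsilon|,\qquad\E[e^{|V|}\mid Y]\le C(d,H),\qquad|f^*-e|_\infty\le H^2 .
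\]
\end{lemma}

\begin{proof}
Since $\nu_y$ is a product measure, take $d=1$ for the first claim. Divide the
density of $|v|$ at $z\ge0$ by $e^{-z^2/2}$. For $|y|\le1$ the quotient is
proportional to $\mathbf 1[y+\tau z\le1]+\mathbf 1[y-\tau z\ge-1]$. For $|y|>1$
it is proportional to $e^{-z(|y|-1)/\tau}\mathbf 1[z\le2/\tau]$. Both are
nonincreasing, which gives the domination.

Now $V=(\pi(Y)-X)/\tau$. The map $\pi$ is $1$-Lipschitz and fixes $X$, so
$|V|\le|\epsilon|$. The law of $X$ given $Y=y$ is
$\bar q\,\nu_y/f_2(y)\le H^2\nu_y$, which gives the other two bounds.
\end{proof}

In particular, for every $\phi$ we have pointwise
\begin{equation}\label{eq:clip}
 |[\phi]_t-f^*|\le\min\{|\phi-f^*|,\,2H^2\sqrt d\}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:kl}}\label{app:kl}
The forward path has density
$q_0(x)q(y_T\mid x)\prod_{t\ge2}q(y_{t-1}\mid y_t,x)$. Given $(Y_t,X)$, the
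vector $Y_{t-1}$ is Gaussian with mean $Y_t-\eta\tau_t\epsilon_t/(1+\eta)$ and
covariance $\eta\tau_{t-1}^2I_d/(1+\eta)$. Its KL divergence from the transition
of the sampler is $\frac\eta2|\epsilon_t-\hat\epsilon_t(Y_t)|^2$. For
$x\in\Omega$, the divergence of $\CN(x,\tau_T^2I_d)$ from the initial law of the
sampler is at most $d/(2\tau_T^2)$.

Write $\Ent$ for differential entropy and $I$ for mutual information. The
expected negative log-density of the last step is
$\frac d2\log(2\pi e\tau_1^2)=\Ent(Y_1)-I(X;Y_1)$. Put
$M_t=\E|\epsilon_t-f_t^*(Y_t)|^2\in[0,d]$. Data processing and orthogonality give
\begin{align*}
 \KL(q_0\|\hat p_0)\le{}&\frac\eta2\sum_{t=2}^T\|\hat\epsilon_t-f_t^*\|_t^2
 +\Big[\frac\eta2\sum_{t=2}^TM_t-I(X;Y_1)\Big]\\
 &+\big[\Ent(Y_1)-\Ent(X)\big]+\frac d{2m^2}.
\end{align*}

For the first bracket we argue as in \cite{rp}. Let $\mathrm{mmse}(z)$ be the
least mean squared error in estimating $X$ from $X+z^{-1/2}\epsilon$. It is
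nonincreasing, and $M_t=\tau_t^{-2}\mathrm{mmse}(\tau_t^{-2})$. The I-MMSE
identity \cite{gsv} is the equality in
\[
 I(X;Y_1)=\frac12\int_0^{\tau_1^{-2}}\mathrm{mmse}(z)\,dz
 \ge\frac12\sum_{t=1}^{T-1}(\tau_t^{-2}-\tau_{t+1}^{-2})\,\mathrm{mmse}(\tau_t^{-2})
 =\frac\eta{2(1+\eta)}\sum_{t=1}^{T-1}M_t .
\]
So the first bracket is at most $d(\eta+\eta^2T)/2\lesssim(\log^2m)/T$.

For the second bracket, the density of $Y_1$ is $f_2(y)\prod_iu(y_i)$, where
$u(z)=\Pr(|z+\tau_1\xi|\le1)$ and $\xi\sim\CN(0,1)$. Hence
\[
 \Ent(Y_1)-\Ent(X)=\E\log\frac{q_0(X)}{f_2(Y_1)}+\sum_i\E\log\frac1{u(Y_{1,i})}.
\]
Compare both $q_0(X)$ and $f_2(Y_1)$ with $\bar q(\pi(Y_1))$. By
Lemma~\ref{lem:post} and H\"older continuity, the first term is
$O(\tau_1^{\min(s,1)})$. The density of $Y_{1,i}$ is at most $2^{d-1}Hu$, and
\[
 u(z)\log\frac1{u(z)}\le2\min\{\sqrt{u(z)},1-u(z)\}
 \lesssim e^{-(|z|-1)^2/(4\tau_1^2)}.
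\]
So the remaining terms are $O(\tau_1)$. By the choice of $A_0$, the second
bracket is $O(1/m)$. \qed

\subsection{Proof of Theorem~\ref{thm:approx}}\label{app:approx}
Put
\[
 L=4d+12\kappa+6,\qquad\Lambda=h^{-1/(L+3)},\qquad
 D=[-1-\Lambda\tau,1+\Lambda\tau]^d,\qquad K=m^{A_0+3}.
\]
Thus $\Lambda$ is a fixed positive power of $m$, with $\Lambda^2\le m$ and
$1/m\le h^{2\kappa}/\Lambda$. Take $\ell=\lceil2(L+3)(2\kappa+d)\rceil$, so that
$\Lambda^{-\ell}\le m^{-2}$ and $\ell\ge s+1$.

The density of $Y$ is at most $H$, and $\Pr(Y\notin D)\lesssim1/m$. By
\eqref{eq:clip}, the complement of $D$ contributes $O(1/m)$ to the squared
error. On $D$, Lemma~\ref{lem:post} gives $|f_1|\lesssim\Lambda$.

\paragraph{Step 1: a partition.}
Partition each side of $D$ as follows. If $\tau>\Lambda^{-L}$, use
$O(\Lambda^{L+1})$ \emph{short} intervals of length at most $\tau/\Lambda$. If
$\tau\le\Lambda^{-L}$, use the \emph{central} interval
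$[-1+\Lambda\tau,1-\Lambda\tau]$ and $O(\Lambda^2)$ short intervals. In the
second case $D\subset D_0$. Taking products partitions $D$ into boxes.

\paragraph{Step 2: expansion on a box.}
Consider one coordinate, and let $\nu'_y(dx)=\tau^{-1}(y-x)\nu_y(dx)$. With
$v=(x-\pi(y))/\tau$,
\[
 \nu_{y+\tau z}=\frac{e^{zv}}{\int e^{zv}\,d\nu_y}\,\nu_y,\qquad
 \nu'_{y+\tau z}=(z-v+e(y))\,\nu_{y+\tau z}.
\]
The $j$th derivative of $\nu_{y+\tau z}$ at $z=0$ is $\nu_y$ times a polynomial
in $v$ and the moments of $v$. By Lemma~\ref{lem:post}, its total variation norm
is $O(1)$ for $j\le\ell+1$, uniformly in $y$ and $\tau$. For $\nu'$ the
corresponding bound is $O(\Lambda)$ when $|y|\le1+\Lambda\tau$.

On a short interval with endpoint $y_0$, replace $\nu_y$ and $\nu'_y$ by their
Taylor polynomials of degree $\ell$ in $(y-y_0)/\tau$. On the central interval,
replace $\nu_y$ by $\CN(y,\tau^2)$, also in the definition of $\nu'_y$. The
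errors in total variation are $O(\Lambda^{-\ell})$ and $O(e^{-\Lambda^2/2})$
respectively. Both are $O(m^{-2})$.

Multiply these expansions over the coordinates and integrate $\bar q$, which is
bounded on $\R^d$. On each box, $f_2$ and each component of $f_1$ are then within
$O(1/m)$ of a sum of $O(1)$ terms $\chi F$. Here $\chi$ is a multiplier as in
Lemma~\ref{lem:six}, supported on the box, with $|\chi|\le1$, and
\[
 F(y)=\int\bar q(Ry+x)\,\zeta(dx).
\]
The matrix $R$ is the coordinate projection onto the central coordinates of the
box. The signed measure $\zeta$ does not depend on $y$. Its norm is $O(1)$ for
$f_2$ and $O(\Lambda)$ for $f_1$. Thus $F\in\CS^s_r(C)$ for $f_2$, and
$F\in\CS^s_r(C\Lambda)$ for $f_1$.

We shall replace each nonconstant $F$ by a sum of tables, using
Proposition~\ref{prop:table} with $p=4$, $n=2^{J(d-r)}$ and some
$J\asymp\log m$. We then apply Lemma~\ref{lem:six}(a) to the $d+1$ sums and
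Lemma~\ref{lem:div} to each component. By the count in \eqref{eq:divcost}, each
such $F$ costs $O(2^{Jd}/\log m)$ parameters, including the division layer. Let
$E_1$ and $E_2$ be the errors that the tables cause in the numerator and the
denominator. The resulting network $\phi$ of depth seven satisfies
\begin{equation}\label{eq:master}
 \|[\phi]_t-f^*\|_t^2\lesssim\int_D\big(|E_1|+|f_1||E_2|\big)^2dy+\frac1m .
\end{equation}
The last term covers the complement of $D$, and the expansion and realization
errors, whose total contribution is $O(\Lambda^2/m^2)$.

\paragraph{Step 3: large noise.}
If $\tau>\Lambda^{-L}$, then $R=0$ on every box. All $F$ are constant, so
$E_1=E_2=0$. The size is $N\lesssim\Lambda^{(L+1)d}\log m$, and therefore
\[
 \frac{N\log m}m\lesssim h^{2\kappa}\Lambda^{-2d}\log^2m
 \lesssim\frac{h^{2\kappa}}\Lambda .
\]
In Steps 4 and 5 we assume that $\tau\le\Lambda^{-L}$.

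\paragraph{Step 4: boundary boxes.}
There are $O(\Lambda^{2d})$ boxes with a short side, each of volume $O(\tau)$.
For them take $2^J\asymp\Lambda^{-3}/h$. On each such box, $|E_1|+|f_1||E_2|$ has
$L^4$ norm $O(\Lambda^{1+3\kappa}h^\kappa)$. By the Cauchy--Schwarz inequality,
these boxes contribute at most
\[
 C\Lambda^{2d}\,\tau^{1/2}\Lambda^{2+6\kappa}h^{2\kappa}\le Ch^{2\kappa}/\Lambda
\]
to \eqref{eq:master}. They use $O(\Lambda^{-d}h^{-d}/\log m)$ parameters in
total.

\paragraph{Step 5: the central box.}
Here the expansions of Step 2 are
\[
 F_1(y)=\E[\epsilon\,\bar q(y-\tau\epsilon)],\qquad
 F_2(y)=\E\,\bar q(y-\tau\epsilon).
\]
Represent $\bar q$ by matrices $U$ with orthonormal rows. Since
$\E[\epsilon\mid U\epsilon]=U^TU\epsilon$, a term $\psi(U\cdot)$ of $\bar q$
contributes $U^T\psi_1(U\cdot)$ to $F_1$ and $\psi_2(U\cdot)$ to $F_2$, where
\[
 \psi_1(u)=\E[\xi\,\psi(u-\tau\xi)],\qquad\psi_2(u)=\E\,\psi(u-\tau\xi),\qquad
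 \xi\sim\CN(0,I_r).
\]
Both functions have $C^s$ norm $O(1)$. Differentiating the Gaussian kernel shows
that they have $C^{s+1}$ norm $O(1/\tau)$. If $s\le1$, then $\E\xi=0$ gives
$\|\psi_1\|_\infty\lesssim\tau^s$. If $s>1$, then
$\psi_1(u)=-\tau\E\nabla\psi(u-\tau\xi)$ gives
$\|\psi_1\|_{C^{s-1}}\lesssim\tau$.

Fix $0<\gamma\le\min(s,1)/2$ such that $(s-\gamma,r)$ is admissible. We use the
interpolation inequality
\[
 \|g\|_{C^{(1-z)a+zb}}\lesssim\|g\|_{C^a}^{1-z}\|g\|_{C^b}^z,\qquad
 0\le a<b,\quad0<z<1,
\]
in which $C^0$ carries the uniform norm \cite[Appendix~A]{hor}. It yields,
componentwise,
\[
 F_1,F_2\in\CS^{s+\gamma}_r(C\tau^{-\gamma}),\qquad
 F_1\in\CS^{s-\gamma}_r(C\tau^\gamma),\qquad F_2\in\CS^s_r(C).
\]
In particular $|f_1|\lesssim\tau^\gamma+1/m$ on the central box. Set
\[
 \rho=\min\{\tau/h,h/\tau\},\qquad
 w=\max\{\rho^{\gamma/(\kappa+\gamma+1)},1/\Lambda\},\qquad2^J\asymp w/h .
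\]
For $\tau>h$, apply Proposition~\ref{prop:table} with smoothness $s+\gamma$ to
both functions. For $\tau\le h$, apply it with smoothness $s-\gamma$ to $F_1$
and $s$ to $F_2$. Up to $O(1/m)$, the $L^2$ norm of $|E_1|+|f_1||E_2|$ on the
box is $O(\tau^{-\gamma}2^{-J(\kappa+\gamma)})$ in the first case and
$O(\tau^\gamma2^{-J(\kappa-\gamma)})$ in the second. In both cases it is at most
\[
 C\rho^\gamma h^\kappa w^{-\kappa-\gamma}\le Ch^\kappa w .
\]
The central box uses $O(w^dh^{-d}/\log m)$ parameters.

\paragraph{Conclusion.}
Define $w$ by the same formula for every $\tau$. Steps 3 to 5 show that both the
squared error and $N\log m/m$ are $O(h^{2\kappa}w)$. In particular $N\le m$. All
the quantities that Lemma~\ref{lem:six} requires to be bounded are at most
$K=m^{A_0+3}$. The parameters are therefore at most $m^A$, where $A$ depends
only on $d$, $A_0$ and $\ell$. Hence $\CE_t\lesssim h^{2\kappa}w$, as claimed.
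\qed

\section{Estimation error}\label{app:est}
\subsection{Covering numbers}
\begin{lemma}\label{lem:cover}
For all $N,\CM\ge1$ and $0<\varepsilon\le1$, the class $\NN(N,\CM)$ has a subset
of logarithmic cardinality at most $C(d)N\log(2N\CM/\varepsilon)$ with the
following property. For each $\phi$ in the class, some $\phi'$ in the subset
satisfies $|\phi(y)-\phi'(y)|\le\varepsilon(1+|y|)$ on $\R^d$.
\end{lemma}

\begin{proof}
Put $B=(N+d+1)\CM$. Round all parameters toward zero to multiples of $\rho$. By
induction, the values in layer $j$ are bounded by $B^j(1+|y|)$ and change by at
most $j\rho B^j(1+|y|)$. Take $\rho=\varepsilon/(8\sqrt dB^8)$. Each of the at
most $N$ nonzero parameters has at most $8(N+d+1)^2$ possible positions and
$2\CM/\rho+1$ possible values.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:est}}
Fix $t$. For a network $\phi$ put $\Delta_\phi=[\phi]_t-f^*$ and
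\[
 \CL_\phi=|\epsilon-[\phi]_t(Y)|^2-|\epsilon-f^*(Y)|^2 .
\]
Let $S_\phi$ be the sum of $\CL_\phi$ over the $m$ independent training pairs.
We have $\E\CL_\phi=\|\Delta_\phi\|_t^2$ and
$|\CL_\phi|\le C|\Delta_\phi(Y)|(1+|V|)$. By Lemma~\ref{lem:post} and
\eqref{eq:clip}, $\E[\CL_\phi^2e^{a|\CL_\phi|}]\le C\|\Delta_\phi\|_t^2$ for all
small $a>0$. Since $e^z\le1+z+z^2e^{|z|}$, there is $a=a(d,H)>0$ such that, for
every $\phi$,
\begin{equation}\label{eq:mgf}
 \E\exp\Big(a\Big[\frac m2\|\Delta_\phi\|_t^2-S_\phi\Big]\Big)\le1,\qquad
 \E\exp\big(a[S_\phi-2m\|\Delta_\phi\|_t^2]\big)\le1 .
\end{equation}

Let $\mathcal G_N$ be the subset from Lemma~\ref{lem:cover} with $\CM=m^A$ and
$\varepsilon=m^{-2}$. Then $|\mathcal G_N|\le m^{C_1N}$ with $C_1=C_1(d,A)$. Let
$(N^\circ,\phi^\circ)$ attain $\CE_t$, and define
\begin{gather*}
 B_1=\max_{N\le m}\max_{\phi\in\mathcal G_N}
 \Big[\frac m2\|\Delta_\phi\|_t^2-S_\phi-\lambda N\log m\Big],\\
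 B_2=S_{\phi^\circ}-2m\|\Delta_{\phi^\circ}\|_t^2,\qquad
 B_3=\frac1m\sum_{i=1}^m(1+|\epsilon_{t,i}|^2).
\end{gather*}
If $\lambda\ge\lambda_*=(C_1+1)/a$, then \eqref{eq:mgf} gives
$\E e^{aB_1}\le\sum_{N\ge1}m^{-N}\le1$ and $\E e^{aB_2}\le1$. Jensen's inequality
gives $\E e^{B_3/4}\le C$.

Since $\tau\le m$, we have $1+|Y|\lesssim m(1+|\epsilon|)$. So replacing a
network by its neighbor in $\mathcal G_N$ changes $S_\phi$ by $O(B_3)$ and
$m\|\Delta_\phi\|_t^2$ by $O(1)$. Together with the minimality in
\eqref{eq:erm}, this gives
\begin{align*}
 \frac m2\|\hat\epsilon_t-f^*\|_t^2
 &\le B_1+CB_3+S_{\hat\phi_t}+\lambda\hat N_t\log m\\
 &\le B_1+B_2+CB_3+2m\|\Delta_{\phi^\circ}\|_t^2+\lambda N^\circ\log m .
\end{align*}
Hence $\|\hat\epsilon_t-f_t^*\|_t^2\le4\CE_t+B^{(t)}/m$, where
$B^{(t)}=2(B_1+B_2+CB_3)$. H\"older's inequality gives $\E e^{cB^{(t)}}\le C$,
uniformly in $t$.

By convexity, the average $\bar B$ of the $B^{(t)}$ over $2\le t\le T$ satisfies
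the same bound. No independence between the steps is needed. Thus
$\bar B\le C\log(2/\delta)$ with probability at least $1-\delta$. The theorem
follows because $\eta T\lesssim\log m$. \qed

\section{Lower bounds}\label{app:lower}
\subsection{A packing}
\begin{lemma}\label{lem:pack}
For every large integer $n$ there are at least $2^{n^d/8}$ functions in
$\CS^s_r(C)$ that have integral zero over $\Omega$ and pairwise $L^2(\Omega)$
distances $\asymp n^{-\kappa}$.
\end{lemma}

\begin{proof}
We use an inequality of Ingham type. There is $\Delta=\Delta(d)$ such that
\begin{equation}\label{eq:ingham}
 \Big\|\sum_\omega c_\omega e^{i\omega\cdot x}\Big\|_{L^2(\Omega)}^2
 \asymp\sum_\omega|c_\omega|^2
\end{equation}
whenever the frequencies are $\Delta$-separated. To see this, choose nonzero
smooth compactly supported functions $0\le w_-\le\mathbf 1_\Omega\le w_+$. Their
Fourier transforms decay rapidly. For large $\Delta$, the off-diagonal absolute
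row sums of both Gram matrices $(\widehat w_\pm(\omega-\omega'))$ are therefore
at most half the diagonal entry.

Let $[n]=\{0,\dots,n-1\}$ and
$\Phi(u)=\prod_{l=1}^r\big(n^{-1}\sum_{k\in[n]}e^{iku_l}\big)^2$. By the discrete
Parseval identity, $\sum_{j\in[n]^r}|\Phi(u-2\pi j/n)|=1$. For a binary array
$\theta=(\theta_{j,v})$ indexed by $j\in[n]^r$ and $v\in[n]^{d-r}$, put
\[
 \Psi_{\theta,v}(u)=e^{inu_1}\sum_j\theta_{j,v}\,\Phi(u-2\pi j/n).
\]
This trigonometric polynomial is bounded by $1$ and equals $\theta_{j,v}$ at
$2\pi j/n$. Its frequencies lie in $[n,3n-2]\times[0,2n-2]^{r-1}$. Bernstein's
inequality bounds its $C^s$ norm by $Cn^s$. Define
\[
 U_vx=\Big(x_1+\frac1n\sum_{l=1}^{d-r}v_lx_{r+l},\,x_2,\dots,x_r\Big),\qquad
 g_\theta(x)=n^{-s-(d-r)}\sum_v\operatorname{Re}\Psi_{\theta,v}(\Delta U_vx)-c_\theta ,
\]
where the constant $c_\theta$ makes the integral over $\Omega$ zero. The norms of
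the $U_v$ are bounded, so $g_\theta\in\CS^s_r(C)$.

The frequencies of $g_\theta$ are $0$ and $\pm\Delta(k,k_1v/n)$. They are
$\Delta$-separated because $k_1\ge n$. Suppose that $\theta$ and $\theta'$ differ
in $\rho_v$ entries with second index $v$. The sum of the squared moduli of the
Fourier coefficients of $\Psi_{\theta,v}-\Psi_{\theta',v}$ is at most $1$, by the
uniform bound. It is at least $2^{-r}n^{-r}\rho_v$ by the discrete Parseval
identity, since each residue class modulo $n$ contains at most $2^r$ of the
frequencies. Now \eqref{eq:ingham} and $2\kappa=2s+d-r$ give
\[
 n^{-2\kappa-d}\sum_v\rho_v\lesssim\|g_\theta-g_{\theta'}\|_{L^2(\Omega)}^2
 \lesssim n^{-2\kappa}.
\]
For the upper bound we used that subtracting the mean decreases the norm. The
Varshamov--Gilbert lemma \cite[Lemma~2.9]{tsy} provides $2^{n^d/8}$ arrays with
pairwise Hamming distances at least $n^d/8$.
\end{proof}

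For $r=1$ these functions are finite sums of smooth ridge functions
$\psi(\omega\cdot x)$, so they belong to the class $\CS$ of \cite{sun}. Indeed,
$\psi(\omega\cdot x)=\int_{[0,1]^d}\phi((\omega\cdot x)y_1)\,dy$ with
$\phi(z)=(z\psi(z))'$, and $\phi$ may be cut off outside a bounded interval.

\subsection{Proof of Theorem~\ref{thm:ratio}(iii)}
Scale the packing into $\CS^s_r(H)$. Suppose that each of its elements is within
$cn^{-\kappa}$ of $\NN(N,N^A)$ in $L^2(\Omega)$, where $c$ is small. Apply
Lemma~\ref{lem:cover} with $\varepsilon=cn^{-\kappa}$. Distinct elements of the
packing then have distinct neighbors in the finite subset, so
$n^d\le CN\log(Nn)$. This fails for $n=\lceil(C'N\log N)^{1/d}\rceil$ with $C'$
large. The claim follows because
$\|\cdot\|_{L^2(\Omega)}\lesssim\|\cdot\|_{L^p(\Omega)}$. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}
Since $H\ge2^{d+1}$, the densities $q_\theta=(2^{-d}+cg_\theta)\mathbf 1_\Omega$
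belong to $\CQ^s_r(H)$ for small $c$. They are bounded above and below on
$\Omega$. Their pairwise KL divergences and squared Hellinger distances are
therefore $\asymp n^{-2\kappa}$.

Take $n=\lceil C'm^{1/(2\kappa+d)}\rceil$ with $C'$ large. The divergences
between the $m$-fold product laws are $O(mn^{-2\kappa})$, which is at most one
tenth of the logarithm of the number of alternatives. By Fano's method
\cite[Theorem~2.5]{tsy}, every estimator has, for some $\theta$, squared
Hellinger error $\gtrsim n^{-2\kappa}$ with probability bounded away from zero.
The KL divergence dominates the squared Hellinger distance. Hence the minimax KL
risk is $\gtrsim m^{-2\kappa/(2\kappa+d)}$. \qed

\end{document}
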